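# Finite-Sample Confidence Regions from Censored Data by Penalized Likelihood Methods

Claude

*Autonomous unpublished manuscript*

Short Title: Confidence Regions Under Censoring

AMS Subject Classification: Primary 62G15, Secondary 62G05, 62N02, 60G44.

Key Words and Phrases: maximum penalized likelihood, hazard rate, censored data, variance stabilization, confidence sequence, reproducing kernel Hilbert space, minimax risk.

## Abstract

The square root of a hazard rate is estimated by maximizing the censored likelihood, penalized by the squared norm of a reproducing kernel Hilbert space. We prove that, with probability at least $1-\varepsilon$, the penalized log likelihood ratio never exceeds an observable log determinant by more than $\log(1/\varepsilon)$. This holds for every hazard rate and sample size, under predictable censoring, truncation and choice of covariates, provided the diagonal of the kernel is integrable against the exposure. If the root-hazard lies in the space and a bound on its norm is given, the result is a confidence ellipsoid of the same form as in Gaussian regression. No upper or lower bound on the hazard enters, and the coefficient of the log determinant cannot be reduced.

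For Sobolev balls of root-hazards under independent random censoring, we characterize the censoring distributions for which the usual rate is attainable on the whole half-line in exposure-weighted loss. For each of them, a data-based choice of penalty is asymptotically minimax up to a factor depending only on the order of smoothness. Related inequalities are proved for root-densities under general independent censoring and for current status data.

## 1. Introduction

A smooth estimate of a hazard rate or a density from censored data should come with a statement of its accuracy. The usual statements are asymptotic, and they are confined to intervals where the hazard and the chance of remaining under observation are bounded away from zero. We show that penalized likelihood on the square root scale admits an explicit statement with neither restriction.

Good and Gaskins (1971) estimated a density $f$ by subtracting from the log likelihood a roughness penalty on $v=f^{1/2}$. Later (1980) they used differences of penalized log likelihoods to weigh the evidence for bumps. The Hilbert space theory was developed by de Montricher, Tapia and Thompson (1975) and Klonias (1984). For censored data, Lubecke and Padgett (1985) penalized the likelihood itself. Klonias and Wierman (1985) inserted the Kaplan–Meier estimator $\hat F_n$, maximized

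$$n\int\log u^2\,d\hat F_n-\alpha\int (u')^2\qquad\text{subject to }\int u^2=1, \tag{1.1}$$

and proved Hellinger consistency at rates $n^{-d}$ with $d<1/6$.

One of their reasons for working with the root is that it stabilizes the variance. Taken literally, this says that the problem should behave like regression with Gaussian noise of constant variance. It does so asymptotically for smooth densities bounded below (Nussbaum (1996)), but the equivalence fails where expected counts are small (Ray and Schmidt-Hieber (2019)). Small counts are typical of the tail of a censored sample.

In Gaussian regression, the mixture method of Robbins (1970) gives a confidence ellipsoid that is valid at all times and for adaptive designs. Its radius is governed by a log determinant (Abbasi-Yadkori, Pál and Szepesvári (2011)). Extensions to other likelihoods have carried a cost. Seeger, Kakade and Foster (2008) need a bounded second derivative of the log likelihood, and the size bounds of Emmenegger, Mutný and Krause (2023) involve the ratio of its extreme curvatures. The regions of Lee, Yun and Jun (2024) are finite dimensional. The logistic ellipsoids of Akhavan et al. (2025) are dimension free, but their radius grows as a higher power of the norm bound.

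For intensities, Antoniadis and Grégoire (1990) studied penalized likelihood asymptotically, and Flaxman, Teh and Sejdinovic (2017) fitted squares of kernel functions to Poisson data. Baraud and Birgé (2009) proved nonasymptotic Hellinger risk bounds for histogram estimators. Lindon and Kallus (2024) gave time-uniform intervals for a cumulative Poisson intensity. The sequential bands of Musta and Patilea (2026) for a conditional hazard are asymptotic and require positivity.

We penalize the root-hazard $r$. Let $u_t$ be the estimate at time $t$, computed with penalty $\|\cdot\|_H^2$. Let $\mu_t$ be the observed exposure, and let $V_t$ represent the quadratic form $\int w^2d\mu_t$ on $H$. Our main result implies that if $r\in H$ and $V_t$ has finite trace, then with probability at least $1-\varepsilon$,

$$\int(u_t-r)^2d\mu_t+\|u_t-r\|_H^2\le\|r\|_H^2+\log\det(I+V_t)+\log\frac1\varepsilon\quad\text{for all }t. \tag{1.2}$$

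There is no remainder and no unspecified constant. For example, take randomly censored observations $Z_i$, with $Y(t)$ at risk at time $t$, and the penalty $u(0)^2+\alpha\int(u')^2$. Then (1.2) gives

$$\int Y(u-r)^2\le r(0)^2+\alpha\int(r')^2+\frac1{\sqrt\alpha}\int\sqrt Y+\log\Big(1+\sum Z_i\Big)+\log\frac1\varepsilon . \tag{1.3}$$

The estimator differs from (1.1), but the penalties are closely related. If $S$ is the survival function, then $(v')^2=(r')^2S-(r^4S/4)'$; compare Efron and Johnstone (1990). To use (1.2) as a confidence region one needs a bound on $\|r\|_H$, as in the Gaussian case. Upper bounds on roughness cannot be learned from data (Donoho (1988)). The likelihood ratio inequality behind (1.2) needs no smoothness at all.

The obstacle to the Gaussian argument is that $\log w^2$ has unbounded curvature at zero. We mix the likelihood over *complex* functions $w$. Since $\log|w|^2$ is subharmonic, a circular Gaussian perturbation cannot lower its mean, and only the exposure term has to be paid for. For Poisson data such a mixture is a permanental process (McCullagh and Møller (2006)). The lower bound we use is akin to the bounds for positive semidefinite permanents in Marcus and Newman (1962) and Anari et al. (2017).

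The estimator and its computation are described in Section 2. Section 3 contains the confidence regions, their sharpness, the choice of penalty, the minimax theorem, and the results for densities and current status data. The mixture inequality and the other auxiliary lemmas are proved in Section 4.

## 2. Formulation of the Estimator

**The Censoring Model:** We use the multiplicative intensity model; see Andersen et al. (1993). Subject $i$, $1\le i\le n$, has a predictable at-risk indicator $Y_i(t)$ and a predictable state $x_i(t)$ in a measurable space $\mathcal X$. The state may comprise age and covariates. The observed failures form counting processes $N_i$, without common jumps, with intensities

$$Y_i(t)\,r(x_i(t))^2 ,$$

where $r\ge0$ is an unknown measurable function. Entry, withdrawal and covariates may depend on the past in any way. The exposure measure is

$$\mu_t(A)=\sum_i\int_0^tY_i(\tau)\,I\{x_i(\tau)\in A\}\,d\tau ,$$

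and we write $\|w\|_t^2=\int|w|^2d\mu_t$. Let $T_1,\dots,T_{N(t)}$ be the states at which failures have been observed by time $t$. We suppose that $N(t)$ and $\|r\|_t$ are finite. Almost surely $r(T_j)>0$ for all $j$.

In the *random censorship model*, the lifetimes $X_i$ are i.i.d. with hazard $r^2$, survival function $S$ and density $f=r^2S$. The censoring times $C_i>0$ are i.i.d. with distribution function $G$ and independent of the lifetimes. Either distribution may be defective, provided that $Z_i=X_i\wedge C_i$ is finite. Here $x_i(t)=t$, and the final exposure is $Y(t)\,dt$ with $Y(t)=\#\{i:Z_i\ge t\}$. In this model we drop the subscript $t$ from quantities based on the complete sample.

**The Optimization Problem:** For a real or complex function $w$, the log likelihood of the hazard $|w|^2$ is

$$\ell_t(w)=\sum_{j\le N(t)}\log|w(T_j)|^2-\|w\|_t^2 .$$

Let $H$ be a separable Hilbert space of real measurable functions on $\mathcal X$, with reproducing kernel $k$, containing a strictly positive function. Let $w_0\ge0$ be a fixed measurable center; unless we say otherwise, $w_0=0$. We suppose that almost surely

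$$\int\{k(x,x)+w_0(x)^2\}\,\mu_t(dx)<\infty\quad\text{for all }t. \tag{2.1}$$

The estimator $u_t$ solves

$$\max\ \{Q_t(w)=\ell_t(w)-\|w-w_0\|_H^2:\ w\in w_0+H\}\quad\text{subject to } w(T_j)\ge0,\ j\le N(t). \tag{2.2}$$

Define the positive operator $V_t$ on $H$ by $\langle w,V_tw\rangle_H=\|w\|_t^2$. Its trace is $\int k(x,x)\,d\mu_t$, so

$$D_t=\log\det(I+V_t)$$

is finite. It depends only on the kernel and the observed exposure.

**Existence and Uniqueness:**

**Proposition 2.3:** *Problem (2.2) has a unique solution $u_t$, and $u_t(T_j)>0$ for all $j$. Every feasible $w$ satisfies*

$$Q_t(u_t)-Q_t(w)\ge\|u_t-w\|_t^2+\|u_t-w\|_H^2 . \tag{2.4}$$

*If $w_0=0$ and $k_t(\cdot,x)=(I+V_t)^{-1}k(\cdot,x)$, then*

$$u_t=\sum_j k_t(\cdot,T_j)/u_t(T_j).$$

*Proof.* The feasible set is closed and convex. On it $Q_t$ is concave, upper semicontinuous and somewhere finite, and it tends to $-\infty$ as $\|w-w_0\|_H\to\infty$. So a maximizer $u_t$ exists, and no constraint is active there. For $0<\theta<1$, concavity of the logarithm gives

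$$Q_t(u_t)\ge Q_t((1-\theta)u_t+\theta w)\ge(1-\theta)Q_t(u_t)+\theta Q_t(w)+\theta(1-\theta)\{\|u_t-w\|_t^2+\|u_t-w\|_H^2\}.$$

Rearrange, divide by $\theta$ and let $\theta\to0$. This proves (2.4), and hence uniqueness. For $w_0=0$ the stationarity condition is $(I+V_t)u_t=\sum_jk(\cdot,T_j)/u_t(T_j)$. $\square$

**Numerical Evaluation:** Let $w_0=0$, $N=N(t)$, and let $K$ be the positive semidefinite matrix with entries $k_t(T_j,T_l)$. The numbers $q_j=1/u_t(T_j)$ solve $q_j(Kq)_j=1$, a system of the form obtained by Klonias and Wierman (1985). Equivalently, $q$ minimizes the convex function

$$\mathcal E(q)=q^TKq-2\sum_j\log q_j,\qquad q>0 .$$

For the first-derivative penalty of (1.3), $K$ has nonnegative entries. Indeed, $k_t(\cdot,x)$ is the unique minimizer of $\|w\|_H^2+\|w\|_t^2-2w(x)$, and this expression does not increase when $w$ is replaced by $|w|$. One may then use the symmetric scaling iteration, whose local rate was studied by Knight, Ruiz and Uçar (2014) and Wormell and Reich (2021). The following rate is global.

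**Proposition 2.5:** *If $K$ has nonnegative entries, then from any $q>0$ the step $q_j'=\{q_j/(Kq)_j\}^{1/2}$ at least halves $\mathcal E-\min\mathcal E$.*

*Proof.* Put $p_j=q_j(Kq)_j>0$ and $\Delta=\sum(p_j-1-\log p_j)$. Since $(p_jp_l)^{-1/2}\le(p_j^{-1}+p_l^{-1})/2$, we have $q'^TKq'\le N$. Hence $\mathcal E(q)-\mathcal E(q')\ge\Delta$.

For any $z>0$ we have $z^TKz\ge2z^TKq-q^TKq$ and $z_j(Kq)_j-\log z_j\ge1+\log(Kq)_j$. Together these give $\mathcal E(q)-\mathcal E(z)\le2\Delta$. $\square$

## 3. Confidence Regions

**Assumptions:** The results on hazard rates use the following conditions.

A1: The data follow the multiplicative intensity model, and $H$ and $w_0$ are as in Section 2.

A2: $r\in w_0+H$.

A3: The data follow the random censorship model.

Coverage by the likelihood region requires only A1. A2 turns that region into an ellipsoid. A3 is used for the minimax theorem and for the density estimator. Throughout, $0<\varepsilon<1$.

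**The Root-Hazard Estimator:** The central result is the following. It rests on Lemma 4.1.

**Theorem 3.1:** *(a) Under A1, with probability at least $1-\varepsilon$,*

$$Q_t(w)-\ell_t(r)\le D_t+\log(1/\varepsilon)\qquad\text{for all }t\ge0\text{ and all }w\in w_0+H .$$

*(b) Under A1 and A2, on the same event, for all $t\ge0$,*

$$\|u_t-r\|_t^2+\|u_t-r\|_H^2\le\|r-w_0\|_H^2+D_t+\log(1/\varepsilon).$$

*Proof.* For $g$ in the complexification of $H$, put $L_t(g)=\ell_t(w_0+g)-\ell_t(r)$. By R1 of Section 4, $\exp L_t(g)$ is a supermartingale.

Let $g\in H$ and $w=w_0+g$, and let $\xi$ be a finite dimensional circular Gaussian function. With the data held fixed, R3 gives $E\log|w(T_j)+\xi(T_j)|^2\ge\log w(T_j)^2$. Also $E\|w+\xi\|_t^2=\|w\|_t^2+E\|\xi\|_t^2$. Therefore

$$EL_t(g+\xi)\ge L_t(g)-E\langle\xi,V_t\xi\rangle_H .$$

Since $\exp L_t$ is continuous on $H$, Lemma 4.1 applies with $L_t^*=L_t$ and gives (a). Under A2 the function $r$ is feasible. Then (b) follows from (2.4) with $w=r$ and from (a) with $w=u_t$. $\square$

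Part (a) calibrates the use of penalized likelihood as evidence. Any class $\mathcal R_0$ of root-hazards, such as the nonincreasing ones, may be rejected as soon as

$$Q_t(u_t)-D_t-\sup_{w\in\mathcal R_0}\ell_t(w)>\log(1/\varepsilon).$$

The level is at most $\varepsilon$ even under continuous monitoring.

We next show that the coefficient of $D_t$ is the best possible.

**Proposition 3.2:** *Let $c<1$ and $\varepsilon$ be given. There are models and centers satisfying A1 and A2 in which both parts of Theorem 3.1, with $cD_t$ in place of $D_t$, fail with probability arbitrarily close to one.*

*Proof.* Since (a) implies (b), it suffices to treat (b). Take $m$ strata, each with $n$ uncensored standard exponential lifetimes, and let $E_l$ be the total exposure in stratum $l$. Let $\mathcal X=\{1,\dots,m\}$, $r=w_0=1$ and $\|g\|_H^2=(n/\eta)\sum g(l)^2$, where $\eta>0$. After the last failure, $u(l)=1+z_l\sqrt{\eta/n}$, where $z_l$ maximizes

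$$2n\log(1+z\sqrt{\eta/n})-E_l\{(1+z\sqrt{\eta/n})^2-1\}-z^2 .$$

This function is concave. On bounded sets it equals $2\sqrt\eta\,\zeta_lz-(1+2\eta)z^2+o_p(1)$ as $n\to\infty$, where $\zeta_l=(n-E_l)/\sqrt n$. Thus $z_l=\sqrt\eta\,\zeta_l/(1+2\eta)+o_p(1)$.

The left side of (b) is $\sum(1+\eta E_l/n)z_l^2$, which converges in law to

$$\frac{\eta(1+\eta)}{(1+2\eta)^2}\,\chi^2_m .$$

The log determinant converges to $m\log(1+\eta)$. For small $\eta$ the displayed coefficient exceeds $c\log(1+\eta)$. Now take $m$ large, and then $n$ large. $\square$

For Gaussian white noise with the same Fisher information, the mixture method gives (a) with $\frac12\log\det(I+2V_t)$ in place of $D_t$. The two expressions agree to first order in the small eigenvalues, and their ratio is never more than two. This factor can be removed when no single failure is influential.

Define the operator $U_t$ and the leverages $\lambda_j$ by

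$$\langle g,U_tg\rangle_H=\sum_j\frac{g(T_j)^2}{u_t(T_j)^2},\qquad \lambda_j=\sup_{g\ne0}\frac{g(T_j)^2/u_t(T_j)^2}{\langle g,(I+V_t+U_t)g\rangle_H}.$$

The operator $U_t$ is the observed counterpart of $V_t$: with a positive $r$ in place of $u_t$, its compensator is $V_t$.

**Theorem 3.3:** *Under A1, with probability at least $1-\varepsilon$, for all $t$,*

$$Q_t(u_t)-\ell_t(r)\le\tfrac12\log\det(I+V_t+U_t)+5\sum_j\lambda_j^2+\log(1/\varepsilon).$$

*Under A2, the first two terms on the right may therefore replace $D_t$ in Theorem 3.1(b). Their sum is at most $(\frac12+5\max_j\lambda_j)\log\det(I+V_t+U_t)$.*

*Proof.* Let $H_m$ be the span of the first $m$ elements of an orthonormal basis of $H$. Consider the real mixture

$$M_t=\pi^{-m/2}\int_{H_m}\exp\{Q_t(w_0+g)-\ell_t(r)\}\,dg .$$

Fix the data and a function $w\in w_0+H_m$ that is positive at the $T_j$. Define $U(w)$ and $\lambda_j(w)$ as above, with $w$ in place of $u_t$, and put $B=I+V_t+U(w)$. Let $\xi$ have density proportional to $\exp(-\langle\xi,B\xi\rangle_H)$ on $H_m$. Then $\xi(T_j)/w(T_j)$ is centered normal with variance $\sigma_j^2\le\lambda_j(w)/2$.

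Write $M_t$ as an expectation over $g=w-w_0+\xi$ and apply Jensen's inequality. Compression to $H_m$ does not increase $\det B$, so

$$\log M_t\ge Q_t(w)-\ell_t(r)-\tfrac12\log\det B+\sum_j\Big[E\log\Big(1+\frac{\xi(T_j)}{w(T_j)}\Big)^2+\sigma_j^2\Big].$$

By Lemma 4.2, the $j$th bracket is at least $-18\sigma_j^4\ge-5\lambda_j(w)^2$. Apply R2 and let $m\to\infty$, as in the last paragraph of the proof of Lemma 4.1. All terms are continuous in $w$ at $u_t$, so the first assertion follows.

The second assertion follows from (2.4). For the third, take $w=u_t$ and note that $\sum\lambda_j=\operatorname{tr}(B^{-1}U_t)\le\operatorname{tr}(I-B^{-1})\le\log\det B$. $\square$

**The Choice of Penalty:** Let $\{H_\kappa\}$ be a countable family of spaces satisfying A1 with $w_0=0$. Let $\pi_\kappa>0$ with $\sum\pi_\kappa\le1$, and put

$$\Gamma_t^\kappa=Q_t^\kappa(u_t^\kappa)-2D_t^\kappa-2\log(1/\pi_\kappa).$$

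Let $\hat u_t=u_t^{\hat\kappa}$, where $\Gamma_t^{\hat\kappa}\ge\sup_\kappa\Gamma_t^\kappa-1$. The proof below shows that the supremum is almost surely finite. The criterion is of the minimum complexity type of Barron and Cover (1991). The proof uses a midpoint device familiar from van de Geer (1993).

**Theorem 3.4:** *With probability at least $1-\varepsilon$, for all $t$ and all $\kappa$ such that $r\in H_\kappa$,*

$$\|\hat u_t-r\|_t^2\le2\|r\|_{H_\kappa}^2+4D_t^\kappa+4\log\frac1{\pi_\kappa\varepsilon}+2 .$$

*Proof.* If $w$ is positive at the $T_j$, then

$$\ell_t\big(\tfrac12(r+w)\big)\ge\tfrac12\ell_t(r)+\tfrac12\ell_t(w)+\tfrac14\|w-r\|_t^2 .$$

Apply Theorem 3.1(a) with center $r/2$, squared norm $2\|\cdot\|_{H_\kappa}^2$ and level $\pi_\kappa\varepsilon$. The corresponding log determinant is at most $D_t^\kappa$. Evaluate at $(r+u_t^\kappa)/2$ and take a union over $\kappa$. With probability at least $1-\varepsilon$ we obtain

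$$\tfrac12\|u_t^\kappa-r\|_t^2\le\ell_t(r)-\Gamma_t^\kappa+2\log(1/\varepsilon)\qquad\text{for all }t,\kappa .$$

Use this at $\hat\kappa$. It remains to note that $\Gamma_t^{\hat\kappa}\ge\Gamma_t^\kappa-1$, and that $Q_t^\kappa(u_t^\kappa)\ge\ell_t(r)-\|r\|_{H_\kappa}^2$ whenever $r\in H_\kappa$. $\square$

Given a bound on any one of the norms of $r$, the right side is observable. So Theorem 3.4 also provides a confidence ball centered at $\hat u_t$.

To judge the size of these regions, first let $\mathcal X=[0,1]^d$, and let $\|\cdot\|_H^2$ be $\alpha$ times the squared Sobolev norm of integer order $s>d/2$. Suppose that the total exposure is at most $M$, and take $\alpha=M^{d/(2s+d)}$. By Lemma 4.3(b), the squared radius in (1.2) is $O(M^{d/(2s+d)})$. This is the usual nonparametric order, without a logarithmic factor, however the covariates and censoring are chosen.

On the half-line we can also determine how the optimal size depends on the censoring. For integers $s\ge1$ and $\alpha>0$, put

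$$\|w\|_{s,\alpha}^2=\sum_{j<s}w^{(j)}(0)^2+\alpha\int_0^\infty(w^{(s)})^2 . \tag{3.5}$$

For $s=1$, Theorem 3.1(b) and Lemma 4.3(a) give (1.3). Let $\hat u$ be selected from the norms (3.5) with $s\ge1$ and $\alpha=2^l$, $l\ge1$, using the weights $1/\{s(s+1)l(l+1)\}$.

Now fix $s$, $R>0$ and $\gamma\ge0$; the value $\gamma=0$ is allowed. Let $\mathcal R$ be the class of functions $r\ge\gamma$ with

$$\sum_{j<s}r^{(j)}(0)^2\le1+\gamma^2,\qquad\int_0^\infty(r^{(s)})^2\le R^2 .$$

Put $y(t)=e^{-\gamma^2t}\{1-G(t)\}$, and suppose that $y(t)\to0$ as $t\to\infty$, so that the $Z_i$ are finite throughout $\mathcal R$. Define

$$J=\int_0^\infty y^{1/(2s)}\,dt,\qquad\rho_n(J)=(nR^2J^{2s})^{1/(2s+1)} .$$

**Theorem 3.6:** *Assume A3. There are positive constants $A_s$ and $B_s$, depending only on $s$, such that the following hold.*

*(a) If $J<\infty$, the estimator $\hat u$, which uses none of $s,R,\gamma,G$, satisfies*

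$$\limsup_n\ \rho_n(J)^{-1}\sup_{r\in\mathcal R}E\int Y(\hat u-r)^2\le A_s .$$

*(b) If $0<J'<J\le\infty$, every sequence of estimators $w_n$ satisfies*

$$\liminf_n\ \sup_{r\in\mathcal R}P\Big\{\int Y(w_n-r)^2\ge B_s\,\rho_n(J')\Big\}\ge\frac17 .$$

*In particular, the minimax risk for the loss $n^{-1}\int Y(w-r)^2$ is $O(n^{-2s/(2s+1)})$ if and only if $J<\infty$.*

*Proof.* (a) For $r\in\mathcal R$ we have $EY\le ny$ almost everywhere, so $E\int Y^{1/(2s)}\le n^{1/(2s)}J$. Since $y$ is nonincreasing, $P(Z_1>t)\le y(t)\le(J/t)^{2s}$. Hence $E(1+Z_1)^{2s-1}$ is bounded over $\mathcal R$. By Lemma 4.3(a) and Jensen's inequality,

$$ED\le c_s(n/\alpha)^{1/(2s)}J+O(\log n).$$

Integrating the tail bound in Theorem 3.4 gives

$$E\int Y(\hat u-r)^2\le2(1+\gamma^2+\alpha R^2)+4ED+4\log(1/\pi_\kappa)+6 .$$

Choose $\alpha=2^l$ within a factor of two of $\rho_n(J)/R^2$. The right side is then at most $A_s\rho_n(J)+O(\log n)$.

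(b) We use Assouad's method. Choose $T<\infty$ with $y(T)>0$ and $J_T=\int_0^Ty^{1/(2s)}>J'$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\int\varphi^2=1$. Put $\Phi=\int(\varphi^{(s)})^2$ and

$$m=\big\lfloor(2/\Phi)^{1/(2s+1)}\rho_n(J_T)\big\rfloor .$$

Divide $(0,T)$ into $m$ open intervals $I_j$, of lengths $b_j$, with $\int_{I_j}y^{1/(2s)}=J_T/m$. Let $y_j=\sup_{I_j}y$, so that $y_jb_j^{2s}\ge(J_T/m)^{2s}$. Discard the intervals on which $\inf y<y_j/2$. There are at most $\log_2\{1/y(T)\}$ of these, so $m'=m-O(1)$ intervals remain.

Let $\varphi_j$ be $\varphi$ carried affinely to $I_j$, and define $a_j>0$ by $na_j^2\int y\varphi_j^2=1/4$. Then $a_j^2\le1/(2ny_jb_j)$. For $\omega\in\{0,1\}^{m'}$ put $r_\omega=\gamma+\sum\omega_ja_j\varphi_j$. We have

$$\int(r_\omega^{(s)})^2\le\sum_j\frac{\Phi}{2ny_jb_j^{2s}}\le\frac{\Phi m^{2s+1}}{2nJ_T^{2s}}\le R^2 ,$$

so $r_\omega\in\mathcal R$. Also $b_j\ge J_T/m$, so $\max a_j^2=O(m/n)\to0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\{Y\ge ny/2\text{ on }[0,T]\}$ therefore has probability tending to one, uniformly in $\omega$.

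Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. Integrate Lemma 4.4 over the censoring time. The squared Hellinger distance between the two laws of one observation is at most $a_j^2\int y\varphi_j^2=1/(4n)$. So the total variation distance between the laws of the sample is at most $1/2$.

Under the uniform prior on $\omega$, any estimate $\hat\omega$ thus makes at least $m'/4$ errors on average. It makes at most $m'$, so it makes at least $m'/8$ with probability at least $1/7$.

Let $\hat\omega$ minimize $\int_0^Ty(w_n-r_\omega)^2$. By the triangle inequality on $I_j$, each error contributes at least $1/16$ to $n\int y(w_n-r_\omega)^2$. Hence $\int Y(w_n-r_\omega)^2\ge m'/256$ with probability at least $1/7-o(1)$. This proves (b) with $B_s=(2/\Phi)^{1/(2s+1)}/256$. $\square$

Part (b) applies to the center of any confidence ball. Thus, for $J<\infty$, no ball with coverage $1-\varepsilon>6/7$ on $\mathcal R$ has a worst-case squared radius of smaller order than the one in Theorem 3.4.

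**The Density and Distribution Function Estimators:** Under A3, an estimate $u$ of $r$ gives $\tilde S(t)=\exp(-\int_0^tu^2)$ and $\tilde f=u^2\tilde S$. Apply Lemma 4.4 to $r$ and $|u|$ with $T=Z_i$, and sum over $i$. Since $S\tilde S\le1$ and $\big||u|-r\big|\le|u-r|$, we obtain:

**Corollary 3.7:** *Under A3,*

$$\int Y\big(\tilde f^{1/2}-f^{1/2}\big)^2+\sum_i\big\{\tilde S(Z_i)^{1/2}-S(Z_i)^{1/2}\big\}^2\le\int Y(u-r)^2 .$$

*Hence each upper bound above for $\int Y(u-r)^2$ holds, with the same constants, for the left side.*

The method also applies when the penalty is placed on the root-density, as Good and Gaskins proposed. The censoring may then be of a much more general kind.

Let the $X_i$ have density $v^2$, $v\ge0$, with respect to a $\sigma$-finite measure $\nu$ on $\mathcal X$. Let the pairs $(X_i,C_i)$ be i.i.d., with $C_i$ independent of $X_i$. Suppose that $C_i$ measurably determines a partition of $\mathcal X$ into a set $O$ and countably many cells $A$. We observe $X_i$ if it falls in $O$, and otherwise only its cell. This includes right, left, double and interval censoring.

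Write $\|\cdot\|_2$ for the norm of $L_2(\nu)$. The likelihood factor $p_i(w)$ is $|w(X_i)|^2$ in the first case and $\|wI_A\|_2^2$ in the second. Put

$$h^2(w,v)=E\Big[\int_O(|w|-v)^2d\nu+\sum_A\big(\|wI_A\|_2-\|vI_A\|_2\big)^2\Big].$$

This is the squared Hellinger distance between the censored laws, averaged over $C_1$. Under right censoring it is at least $\int(|w|-v)^2(1-G)$.

Let $H$ be as in Section 2, with $\int k(x,x)\,d\nu<\infty$ in place of (2.1). Define $W$ by $\langle w,Ww\rangle_H=\|w\|_2^2$.

**Theorem 3.8:** *Each of the following holds with probability at least $1-\varepsilon$, simultaneously for all $n$ and all $w\in H$ with $\|w\|_2=1$.*

*(a) For arbitrary $v$,*

$$\sum_{i\le n}\log\frac{p_i(w)}{p_i(v)}-\|w\|_H^2\le\log\det(I+nW)+\log(1/\varepsilon).$$

*(b) If $v\in H$, and $\sum\log p_i(w)-\|w\|_H^2$ is at least its value at $v$, then*

$$n\,h^2(w,v)\le2\|v\|_H^2+4\log\det(I+2nW)+4\log(1/\varepsilon).$$

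*Proof.* For complex $w$, not necessarily normalized, put

$$L_n(w)=\sum_{i\le n}\log\frac{p_i(w)}{p_i(v)}-n(\|w\|_2^2-1).$$

Conditioning on $C_i$ gives

$$E\,\frac{p_i(w)}{p_i(v)}\le\|w\|_2^2,\qquad E\Big\{\frac{p_i(w)}{p_i(v)}\Big\}^{1/2}=\tfrac12\{\|w\|_2^2+1-h^2(w,v)\}.$$

Since $z\le e^{z-1}$, both $\exp L_n(w)$ and $\exp\frac12\{L_n(w)+nh^2(w,v)\}$ are supermartingales.

Let $w$ be real and $\xi$ circular Gaussian. On a cell with $\int_Aw^2>0$, the Cauchy–Schwarz inequality gives

$$\int_A|w+\xi|^2\ge\Big|\int_Aw^2+\int_Aw\xi\Big|^2\Big/\int_Aw^2 .$$

So R3 yields $E\log p_i(w+\xi)\ge\log p_i(w)$ for both kinds of observation. Hence $EL_n(w+\xi)\ge L_n(w)-nE\|\xi\|_2^2$, and Lemma 4.1 gives (a).

The triangle inequality gives $h(w,v)\le h(w+\xi,v)+\|\xi\|_2$. Therefore $h^2(w+\xi,v)\ge\frac12h^2(w,v)-\|\xi\|_2^2$, and

$$E\,\tfrac12\{L_n(w+\xi)+nh^2(w+\xi,v)\}\ge\tfrac12L_n(w)+\tfrac n4h^2(w,v)-nE\|\xi\|_2^2 .$$

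Apply Lemma 4.1 with the squared norm $\frac12\|\cdot\|_H^2$, in which $n\|\cdot\|_2^2$ is represented by $2nW$. We obtain

$$L_n(w)-\|w\|_H^2+\tfrac n2h^2(w,v)\le2\log\det(I+2nW)+2\log(1/\varepsilon).$$

Under the hypothesis of (b), $L_n(w)-\|w\|_H^2\ge-\|v\|_H^2$, and the conclusion follows. $\square$

For the penalty of (1.1) on a bounded interval $[0,T]$, take $\|w\|_H^2=\int w^2+\alpha\int(w')^2$. The eigenvalues of $W$ are $(1+\alpha\pi^2j^2/T^2)^{-1}$, $j\ge0$. Since $\int_0^\infty\log(1+a^2/z^2)\,dz=\pi a$,

$$\log\det(I+nW)\le\log(1+n)+T\sqrt{n/\alpha}.$$

With $\alpha=n^{1/3}$, part (b) gives $h=O_p(n^{-1/3})$ whenever $\int_0^T(v')^2<\infty$, with constants free of the censoring scheme.

Finally, consider current status data. At an inspection time $x_i$, which may be chosen from the past and may include covariates, we see only the indicator $\delta_i$ that failure has occurred. The stabilizing transformation is now the angular one. We suppose that, given the past and $x_i$,

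$$P(\delta_i=1)=\sin^2\psi(x_i),\qquad 0\le\psi\le\pi/2 .$$

Put

$$\ell_n(w)=\sum_{i\le n}\big\{\delta_i\log|\sin w(x_i)|^2+(1-\delta_i)\log|\cos w(x_i)|^2\big\}.$$

Let $u_n$ maximize $\ell_n(w)-\|w\|_H^2$ over $w\in H$, subject to $0\le w(x_i)\le\pi/2$ for $i\le n$.

**Theorem 3.9:** *If $\psi\in H$, then with probability at least $1-\varepsilon$, for all $n$,*

$$\sum_{i\le n}\{u_n(x_i)-\psi(x_i)\}^2+\|u_n-\psi\|_H^2\le\|\psi\|_H^2+\log\det\big(I+[k(x_i,x_j)]_{i,j\le n}\big)+\log(1/\varepsilon).$$

*Proof.* For complex $z$ we have $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)\le\exp\{2(\operatorname{Im}z)^2\}$. So the exponential of

$$L_n(w)=\ell_n(w)-\ell_n(\psi)-2\sum_{i\le n}\{\operatorname{Im}w(x_i)\}^2$$

is a supermartingale. For circular $\xi$ we have $2E\{\operatorname{Im}\xi(x)\}^2=E|\xi(x)|^2$. By R3, Lemma 4.1 applies with $L_n^*=L_n$ and $\langle w,V_nw\rangle_H=\sum w(x_i)^2$. The determinant of $I+V_n$ is the one displayed.

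The second derivatives of $\log\sin^2$ and $\log\cos^2$ are at most $-2$ on $(0,\pi/2)$. Thus $\ell_n(w)+\sum w(x_i)^2$ is concave on the feasible set. The argument of Proposition 2.3 now gives the existence of $u_n$ and the analogue of (2.4). We conclude as in Theorem 3.1(b). $\square$

## 4. Auxiliary Lemmas

We use three standard facts. A complex random vector $\xi$ is called circular if $e^{i\theta}\xi$ has the same law for every real $\theta$.

R1: Let $w$ be a fixed measurable complex function with $\|w\|_t<\infty$ for all $t$, almost surely. Then $\exp\{\ell_t(w)-\ell_t(r)\}$ is a right-continuous nonnegative supermartingale starting at one. It is the product of the usual likelihood ratio local martingale (Andersen et al. (1993), Section II.7) and the nonincreasing factor $\exp(-\int_{\{r=0\}}|w|^2d\mu_t)$.

R2: Let $M_t$ be a probability mixture of a jointly measurable family of right-continuous nonnegative supermartingales starting at one. Then $P(\sup_tM_t>1/\varepsilon)\le\varepsilon$. Over rational $t$ this follows from Fubini's theorem and Ville's inequality. By Fatou's lemma the supremum over all $t$ is no larger. Discrete time is a special case.

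R3: Let $\zeta$ be a circular complex normal variable, and let $\phi(z)$ be $z$, $\sin z$ or $\cos z$. Then $E\log|\phi(a+\zeta)|\ge\log|\phi(a)|$. To see this, condition on $|\zeta|$ and apply Jensen's formula for entire functions.

Fix an orthonormal basis of a separable real Hilbert space $H$. Let $H_m$ be the span of its first $m$ elements, and let $H_m^{\mathbb C}\cong\mathbb C^m$ be the complexification of $H_m$.

**Lemma 4.1:** *Let $\exp L_t(w)$, $w\in\bigcup_mH_m^{\mathbb C}$, be a family of supermartingales as in R2. Let $V_t$ be random positive trace class operators on $H$. Let $L_t^*$ be random functions on $H$ such that $\exp L_t^*$ is continuous. Suppose that, for almost every realization of the data,*

$$E_\xi L_t(w+\xi)\ge L_t^*(w)-E_\xi\langle\xi,V_t\xi\rangle_H$$

*for all $t$ and $m$, all $w\in H_m$, and all circular Gaussian $\xi$ in $H_m^{\mathbb C}$. Then, with probability at least $1-\varepsilon$,*

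$$L_t^*(w)-\|w\|_H^2\le\log\det(I+V_t)+\log(1/\varepsilon)\qquad\text{for all }t\text{ and all }w\in H .$$

*Proof.* Put

$$M_t^{(m)}=\pi^{-m}\int_{\mathbb C^m}\exp\{L_t(z)-\|z\|_H^2\}\,dz .$$

By R2, the event $\Omega_m=\{\sup_tM_t^{(m)}>1/\varepsilon\}$ has probability at most $\varepsilon$.

Fix the data, $t$, and $w\in H_m$. Let $B$ be the compression of $I+V_t$ to $H_m$, and let $\xi$ have density $\pi^{-m}\det B\,\exp(-\langle\xi,B\xi\rangle_H)$ on $\mathbb C^m$. Substituting $z=w+\xi$,

$$M_t^{(m)}=(\det B)^{-1}E_\xi\exp\{L_t(w+\xi)-\|w+\xi\|_H^2+\langle\xi,B\xi\rangle_H\}.$$

By hypothesis, the mean of the exponent is at least

$$L_t^*(w)-E_\xi\langle\xi,V_t\xi\rangle_H-\|w\|_H^2-E_\xi\|\xi\|_H^2+E_\xi\langle\xi,B\xi\rangle_H=L_t^*(w)-\|w\|_H^2 .$$

The min-max principle gives $\det B\le\det(I+V_t)$. By Jensen's inequality,

$$\log M_t^{(m)}\ge L_t^*(w)-\|w\|_H^2-\log\det(I+V_t).$$

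Suppose that the conclusion fails for some $t$ and some $w\in H$. By continuity it fails for an element of some $H_m$, and this element lies in every later $H_m$. So the exceptional set is contained in $\liminf_m\Omega_m$, which has probability at most $\varepsilon$. $\square$

For real perturbations, the following bound takes the place of R3.

**Lemma 4.2:** *If $\zeta$ is real standard normal and $\sigma\ge0$, then $E\log(1+\sigma\zeta)^2\ge-\sigma^2-18\sigma^4$.*

*Proof.* Let $\phi$ be the standard normal density. For $a\ge0$ put

$$g(a)=\frac d{da}E\log|a+\zeta|=\int_0^\infty\frac{\phi(z-a)-\phi(z+a)}z\,dz\ \ge0 .$$

Differentiation gives $g'+ag=1$, and $g(0)=0$. Hence $g\le1$ on $[0,1]$. The constant $1$ is a supersolution for $a\ge1$, so $g\le1$ everywhere.

Let $p(a)=a^{-1}+a^{-3}+36a^{-5}$ and $a_0=(60/11)^{1/2}$. The function $p$ is decreasing and $p(a_0)>1.02$, so $g\le p$ on $(0,a_0]$. For $a\ge a_0$,

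$$p'+ap-1=33a^{-4}-180a^{-6}\ge0 ,$$

so $g\le p$ there as well.

Now $E\log(1+\zeta/a)^2$ tends to zero as $a\to\infty$. Its derivative in $a$ is $2\{g(a)-a^{-1}\}\le2a^{-3}+72a^{-5}$. Integrate from $1/\sigma$ to $\infty$. $\square$

We next bound the determinant for Sobolev penalties. Let $c_s$ be the least constant such that $g(0)^2\le c_s\int_{-\infty}^0\{g^2+(g^{(s)})^2\}$ on the Sobolev space of order $s$ over $(-\infty,0)$. It is finite by the Sobolev embedding theorem, and $c_1=1$. The eigenvalue bound used in part (b) is due to Birman and Solomyak (1967); we include its short proof.

**Lemma 4.3:** *(a) Under A3, for the norm (3.5),*

$$D\le c_s\int_0^\infty(Y/\alpha)^{1/(2s)}dt+s\log\Big\{1+\sum_iZ_i(1+Z_i)^{2s-2}\Big\}.$$

*(b) Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|_H^2$ be $\alpha$ times the squared Sobolev norm of integer order $s>d/2$. Then $D_t\le C\{\mu_t(\mathcal X)/\alpha\}^{d/(2s)}$, where $C$ depends only on $s$ and $d$.*

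*Proof.* (a) The space $H$ is the orthogonal sum of the polynomials of degree less than $s$ and the space $H'$ of functions whose derivatives of orders $0,\dots,s-1$ vanish at zero. By Fischer's inequality, $D$ is at most the sum of the log determinants of the two compressions.

The polynomial compression of $V$ has rank at most $s$. Its trace is

$$\int Y(t)\sum_{j<s}\frac{t^{2j}}{(j!)^2}\,dt\le\sum_iZ_i(1+Z_i)^{2s-2}.$$

This gives the second term.

Let $V_t'$ be the compression of $V_t$ to $H'$, and let $k'$ be the kernel of $H'$. Except at the jumps of $Y$,

$$\frac d{dt}\log\det(I+V_t')=Y(t)\,\big\langle k'(\cdot,t),(I+V_t')^{-1}k'(\cdot,t)\big\rangle_H=Y(t)\sup_{w\in H'}\frac{w(t)^2}{\|w\|_H^2+\int_0^tYw^2}.$$

Suppose that $Y(t)>0$, and put $b=\{\alpha/Y(t)\}^{1/(2s)}$. Extend $w\in H'$ by zero to the negative axis, and apply the definition of $c_s$ to $g(z)=w(t+bz)$. This gives

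$$w(t)^2\le\frac{c_s}{bY(t)}\Big\{Y(t)\int_0^tw^2+\alpha\int_0^t(w^{(s)})^2\Big\}.$$

Since $Y$ is nonincreasing, the derivative above is at most $c_s/b$. Integration over $t$ gives the first term.

(b) Put $M=\mu_t(\mathcal X)$, and let $C$ vary from line to line. Divide the cube into $m^d$ equal subcubes. Let $H'$ consist of the functions that are $L_2$-orthogonal, on every subcube, to the polynomials of degree less than $s$. Its codimension is at most $Cm^d$.

The Poincaré and Sobolev inequalities, scaled to a subcube, give $\sup w^2\le Cm^{d-2s}\|w\|_H^2/\alpha$ on $H'$. So the compression of $V_t$ to $H'$ has trace at most $CMm^{d-2s}/\alpha$, and its $m^d$th eigenvalue is at most $CMm^{-2s}/\alpha$. Also $\|V_t\|\le CM/\alpha$. By the min-max principle, the $j$th eigenvalue of $V_t$ is at most $C(M/\alpha)j^{-2s/d}$. Since $2s>d$,

$$D_t\le\int_0^\infty\log\{1+C(M/\alpha)z^{-2s/d}\}\,dz\le C(M/\alpha)^{d/(2s)}.\qquad\square$$

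The last lemma is the familiar expression for the Hellinger distance in terms of hazards.

**Lemma 4.4:** *Let $r_1,r_2\ge0$ be square integrable on $[0,T]$, with associated survival functions $S_1,S_2$ and densities $f_1,f_2$. Then*

$$\int_0^T\big(f_1^{1/2}-f_2^{1/2}\big)^2+\big\{S_1(T)^{1/2}-S_2(T)^{1/2}\big\}^2=\int_0^T(r_1-r_2)^2(S_1S_2)^{1/2}.$$

*If $r_1$ and $r_2$ are locally square integrable, the identity also holds for $T=\infty$.*

*Proof.* The left side equals $2-2\int_0^Tr_1r_2(S_1S_2)^{1/2}-2\{S_1(T)S_2(T)\}^{1/2}$. It vanishes at $T=0$, and its derivative is $(r_1^2+r_2^2-2r_1r_2)(S_1S_2)^{1/2}$ almost everywhere. Let $T\to\infty$ for the last assertion. $\square$

## 5. References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011) Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24.

Akhavan, A., Shidani, A., Ayoub, A., and Janz, D. (2025) A dimension-free Bernstein-type inequality for self-normalised martingales. arXiv:2507.20982.

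Anari, N., Gurvits, L., Oveis Gharan, S., and Saberi, A. (2017) Simply exponential approximation of the permanent of positive semidefinite matrices. *Proc. 58th IEEE Symp. Foundations of Computer Science.*

Andersen, P.K., Borgan, Ø., Gill, R.D., and Keiding, N. (1993) *Statistical Models Based on Counting Processes.* Springer, New York.

Antoniadis, A., and Grégoire, G. (1990) Penalized likelihood estimation for rates with censored survival data. *Scand. J. Statist.* 17, 43–63.

Baraud, Y., and Birgé, L. (2009) Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* 143, 239–284.

Barron, A.R., and Cover, T.M. (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

Birman, M.Sh., and Solomyak, M.Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2, 295–317.

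de Montricher, G.F., Tapia, R.A., and Thompson, J.R. (1975) Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* 3, 1329–1348.

Donoho, D.L. (1988) One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Efron, B., and Johnstone, I.M. (1990) Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Emmenegger, N., Mutný, M., and Krause, A. (2023) Likelihood ratio confidence sets for sequential decision making. *Adv. Neural Inf. Process. Syst.* 36.

Flaxman, S., Teh, Y.W., and Sejdinovic, D. (2017) Poisson intensity estimation with reproducing kernels. *Electron. J. Statist.* 11, 5081–5104.

Good, I.J., and Gaskins, R.A. (1971) Nonparametric roughness penalties for probability densities. *Biometrika* 58, 255–277.

Good, I.J., and Gaskins, R.A. (1980) Density estimation and bump-hunting by the penalized likelihood method exemplified by scattering and meteorite data. *J. Amer. Statist. Assoc.* 75, 42–73.

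Klonias, V.K. (1984) On a class of nonparametric density and regression estimators. *Ann. Statist.* 12, 1263–1284.

Klonias, V.K., and Wierman, J.C. (1985) On density estimation from censored data by penalized likelihood methods. Johns Hopkins University, Department of Mathematical Sciences, Technical Report No. 418.

Knight, P.A., Ruiz, D., and Uçar, B. (2014) A symmetry preserving algorithm for matrix scaling. *SIAM J. Matrix Anal. Appl.* 35, 931–955.

Lee, J., Yun, S.-Y., and Jun, K.-S. (2024) A unified confidence sequence for generalized linear models, with applications to bandits. *Adv. Neural Inf. Process. Syst.* 37.

Lindon, M., and Kallus, N. (2024) Anytime-valid continuous-time confidence processes for inhomogeneous Poisson processes. arXiv:2410.09282.

Lubecke, A.M., and Padgett, W.J. (1985) Nonparametric maximum penalized likelihood estimation of a density from arbitrarily right-censored observations. *Comm. Statist. Theory Methods* 14, 257–271.

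Marcus, M., and Newman, M. (1962) Inequalities for the permanent function. *Ann. of Math.* 75, 47–62.

McCullagh, P., and Møller, J. (2006) The permanental process. *Adv. in Appl. Probab.* 38, 873–888.

Musta, E., and Patilea, V. (2026) Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Ray, K., and Schmidt-Hieber, J. (2019) Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2195–2208.

Robbins, H. (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Seeger, M.W., Kakade, S.M., and Foster, D.P. (2008) Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory* 54, 2376–2382.

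van de Geer, S. (1993) Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21, 14–44.

Wormell, C.L., and Reich, S. (2021) Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59, 1687–1734.
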